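# Minimax Regret of Pricing with Unknown Arrival Rate and Approximately Known Price Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller prices a finite stock for Poisson customers, knowing neither their arrival rate nor their purchase probability $q(p)$. For Lipschitz $q$ with Lipschitz inverse, Avramidis (2020) gives the regret bound $O((\log n/n)^{1/4})$ in a market of size $n$. We find the best possible bound and its dependence on the class. We assume bounded parameters and fixed margins that leave the demand level uncertain and keep the optimal prices of linear models interior. Revenue need not be concave. Let the slope of $q$ be known up to a factor $1\pm\varepsilon$. If arrivals are observed, the minimax regret has order $\log n/n+\min\{\varepsilon^2,(\varepsilon^2/n)^{1/3}\}$. If only sales are observed, one must add $\min\{\gamma^2,s^2,(s/n)^{1/2}\}$, where $\gamma$ is the relative uncertainty in the arrival rate and $s$ measures the possible surplus of stock. We also find the cost of not knowing $\varepsilon$. Over the range $\varepsilon\ge n^{-1/4}$, the best single policy exceeds the minimax regret by a factor of exact order $(\log n)^{2/5}$.

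**Keywords** dynamic pricing · minimax regret · lower bounds · arrival data · adaptation

**Mathematics Subject Classification** 90B05 · 93E35 · 62C20 · 62L20

## 1 Introduction

### 1.1 Background

In the model of Avramidis (2020), mean demand is an unknown arrival rate $\lambda$ times an unknown purchase probability $q(p)$. The seller knows bounds $\underline\lambda\le\lambda\le\overline\lambda$ and $\underline M\le -q'\le\overline M$, and can count the customers who do not buy. The regret bound given there is $O((\log n/n)^{1/4})$, and the arrival counts serve to reduce estimation variance.

The slope bounds in this model concern $q$, and not the demand $\lambda q$. This gives arrival counts a second use: they convert knowledge of one customer's price sensitivity into knowledge of the slope of the demand curve. We ask how small the regret can be for a given band $[\underline M,\overline M]$, how much is lost without arrival counts, and how much is lost when the width of the band is unknown.

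### 1.2 Overview of the Main Contributions

Write $\underline M=(1-\varepsilon)M$ and $\overline M=(1+\varepsilon)M$. All results hold under the margin conditions of Assumption 1, with constants that depend only on the margin.

1. We determine the minimax regret when arrivals are observed (Theorem 1). It has three regimes.

   | Width of the band | Order of the minimax regret |
   |---|---|
   | $\varepsilon\le(\log n/n)^{1/2}$ | $\log n/n$ |
   | $(\log n/n)^{1/2}\le\varepsilon\le n^{-1/4}$ | $\varepsilon^2$ |
   | $\varepsilon\ge n^{-1/4}$ | $\varepsilon^{2/3}n^{-1/3}$ |

2. We do the same when only sales are observed (Theorem 1). Arrival counts do not change the order if $\varepsilon\ge n^{-1/4}$. For narrower bands they can reduce it from $n^{-1/2}$ to as little as $\log n/n$.

3. We show that no policy has optimal order for all $\varepsilon\ge n^{-1/4}$ at once (Theorem 2). A factor of order $(\log n)^{2/5}$ is necessary and sufficient. A constant factor suffices over $\varepsilon\ge\varepsilon_0\ge n^{-1/4}$ exactly when $\varepsilon_0=\Omega(n^{-1/4}(\log n)^{3/2})$.

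The first result has a short explanation. Revenue net of the shadow price of stock is a parabola plus an $O(\varepsilon)$-Lipschitz function. It can be flat over an interval of length about $\varepsilon$, and that interval has room for $N$ bumps of height $\varepsilon^2/N$. Finding one such bump costs $(N/n)^{1/2}$ per unit of market size.

### 1.3 Related Literature

For concave revenue, Besbes and Zeevi (2009) prove a lower bound of order $n^{-1/2}$. Under further smoothness, Wang et al. (2014) attain it up to logarithms and Lei et al. (2014) remove the logarithms. Without concavity, the order $n^{-1/3}$ is known up to logarithms (Kleinberg and Leighton 2003; Babaioff et al. 2015; Badanidiyuru et al. 2018). The exponent $1/3$ for fixed $\varepsilon>0$ is therefore not new.

The parametric orders $\log n/n$ and $n^{-1/2}$ appear in Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Jia et al. (2014) observe that a known slope permits logarithmic regret, and Jasin (2014) obtains logarithmic loss with finite stock and known demand. For parametric demand with resource constraints, Ao et al. (2026) study how side information moves the regret between these two orders. Our term $\min\{\gamma^2,n^{-1/2}\}$, obtained for fixed $s>0$, is of that kind. We know of no earlier bound that joins the parametric and non-parametric regimes through the slope band.

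For general $L$-Lipschitz bandits on an interval the minimax order is $(L/n)^{1/3}$, and Bubeck et al. (2011) adapt to $L$ under second-derivative bounds. Adapting to an unknown smoothness exponent costs a power of $n$ (Locatelli and Carpentier 2018; Hadiji 2019; Ye and Jiang 2023). Theorem 2 exhibits a cost that is unbounded but only a fractional power of $\log n$.

We borrow several techniques. Our first algorithm uses stochastic approximation (Robbins and Monro 1951). The second pairs optimism with a learned shadow price, as in Agrawal and Devanur (2014). Its index is a variant of the unbalanced MOSS index (Audibert and Bubeck 2009; Lattimore 2015). Its analysis counts near-optimal prices as in Auer et al. (2007), and uses self-bounding as in Zimmert and Seldin (2021). The lower bounds build on the hidden bump of Kleinberg and Leighton (2003) and the uninformative price of Besbes and Zeevi (2009) and Broder and Rusmevichientong (2012).

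*The Remainder of this Paper.* The model is in Section 2 and the algorithms are in Section 3. Estimation errors are bounded in Section 4, and the two theorems are proved in Section 5. Section 6 concludes. Three auxiliary lemmas are deferred to Section 7.

## 2 Problem Formulation and Background

*Model of Demand and Basic Assumptions.* Time is scaled so that the horizon is $[0,1]$. The stock is $\lfloor nx\rfloor$, and customers arrive as a Poisson process of rate $n\lambda$. Each buys independently with probability $q(p)$ at the posted price $p\in[\underline p,\overline p]$. A further price $p_\infty$ gives no sales and is compulsory after a stock-out. Put $\Lambda:=\lambda q$.

The class $\mathcal D_\varepsilon$ consists of all $\lambda\in[\underline\lambda,\overline\lambda]$ and $q:[\underline p,\overline p]\to[0,1]$ such that
$$(1-\varepsilon)M(p'-p)\le q(p)-q(p')\le(1+\varepsilon)M(p'-p)\qquad\text{for }p\le p'.$$
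This is the class of Avramidis (2020), with the lower bound imposed there on $\max_p pq(p)$ taken small enough to be redundant.

**Assumption 1** *For some $\rho\in(0,1/2]$, the numbers $\underline p,\overline p,M,\underline\lambda,\overline\lambda,x$ lie in $[\rho,1/\rho]$, we have $0\le\varepsilon\le1-\rho$, and:*

*(a) $M(\overline p-\underline p)\le1-\rho$.*

*(b) $\overline p\ge2\underline p+\rho$ and $\underline p+1/M\le2\overline p-\rho$.*

*(c) $x\ge\overline\lambda[1-M(\overline p-\underline p)]+\rho$.*

For linear $q$ of slope $-M$, part (a) says that the level of $q$ is not determined by $0\le q\le1$. Part (b) makes the revenue-maximizing price interior. Part (c) says that the highest price does not exhaust the stock. An example with $\rho=0.1$ is $[\underline p,\overline p]=[0.1,1]$, $M=\overline\lambda=1$ and any $x\in[0.2,10]$. Assumption 1 is in force throughout. Define
$$\gamma:=1-\underline\lambda/\overline\lambda,\qquad s:=\Big(\frac{x}{\underline\lambda M}-\frac{\overline p}{2}\Big)^+ .$$
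Thus $s>0$ exactly when some model in $\mathcal D_0$ has mean demand below $x$ at its revenue-maximizing price.

*Full-Information Deterministic Relaxation.* Let $V$ be the maximum of $\int p\Lambda\,dw$ over probability measures $w$ on $[\underline p,\overline p]\cup\{p_\infty\}$ with $\int\Lambda\,dw\le x$. Put $f_\nu(p):=(p-\nu)\Lambda(p)$ and $f_\nu(p_\infty):=0$. Linear programming duality gives
$$V=\min_{0\le\nu\le\overline p}\{\nu x+\max f_\nu\}.$$
Fix a minimizer $\mu$ and define the *gap* $G(p):=\max f_\mu-f_\mu(p)$. Some optimal $w$ has at most two atoms. Every optimal $w$ is supported on $\{G=0\}$, and it satisfies $\int\Lambda\,dw=x$ if $\mu>0$.

*Pricing Problem.* A policy $\pi$ is a price process $(p_t)$ that is predictable from the observations and an independent random seed. With expected revenue $J_n^\pi$, its *loss* is $L:=V-J_n^\pi/n$ and its *regret* is $L/V$. Since $\underline p\min\{x,\Lambda(\underline p)\}\le V\le\overline p\,\overline\lambda$, loss and regret have the same order.

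Let $R_n(\pi,\varepsilon)$ be the supremum of the regret over $\mathcal D_\varepsilon$. Its infimum over policies that observe arrivals and sales is $\mathcal R_n^{AS}(\varepsilon)$. Its infimum over policies that observe only sales is $\mathcal R_n^{S}(\varepsilon)$. Expected sales are at most $nx$, so every policy satisfies
$$L\ge\mathbb E\int_0^1G(p_t)\,dt.\tag{1}$$

Our algorithms use $n$ *slots* of length $1/n$. In slot $k$ they post $p_k$, and the demand $Y_k$ is conditionally Poisson with mean $\Lambda(p_k)$. For the analysis we let them continue past a stock-out, and put $S:=\sum_kY_k$. Each unfilled request costs at most $\overline p$. Hence $L\le\overline L+\overline p/n$, where
$$\begin{aligned}n\overline L&:=nV-\mathbb E\Big[\sum_kp_kY_k-\overline p(S-nx)^+\Big]\\&=\mathbb E\Big[\sum_kG(p_k)+\mu(nx-S)^++(\overline p-\mu)(S-nx)^+\Big].\end{aligned}\tag{2}$$

*Notation.* Positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $\rho$. Projection onto an interval $I$ is $\Pi_I$, and $\Pi:=\Pi_{[\underline p,\overline p]}$. Put
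$$\beta:=\lambda\overline M,\qquad\chi(p):=p+q(p)/\overline M,\qquad u^*:=\chi(\underline p)/2 .$$
Then
$$\Lambda(p)=\beta(\chi(p)-p),\qquad0\le\chi'\le2\varepsilon\ \text{ almost everywhere}.\tag{3}$$

Let $\varepsilon_1>0$ be the constant in Lemma 1(c). For $\varepsilon\le\varepsilon_1$, let $p^c$ be the least price with $\Lambda(p^c)\le x$, and put $p^\circ:=\max\{u^*,p^c\}$. An *anchor* is a number $u\in[\underline p,u^*]$ with $\max\{u,p^c\}=p^\circ$. In particular, $u^*$ is an anchor.

## 3 Estimation and Pricing Methods

For narrow bands we need an estimate $u_k$ of an anchor, available before slot $k$. There are four methods, and only the first uses arrivals.

**Method E1.** Let $\hat\lambda_k$ be the average arrival count in slots $1,\dots,k-1$, projected onto $[\underline\lambda,\overline\lambda]$. Put $u_1=\underline p$ and
$$u_k=\Pi\Big(\frac1{2(k-1)}\sum_{j<k}\Big[p_j+\frac{Y_j}{\hat\lambda_k\overline M}\Big]\Big).$$

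**Method E2.** Use the same formula with $\hat\lambda_k=\overline\lambda$.

**Method E3.** Put $u_k=\overline p/2$.

**Method E4** (for $s>0$). In a pilot before slot 1, post each of $\underline p$ and $\overline p$ for $r=\lceil\sqrt{sn}\rceil$ slots. Let $\hat\Lambda_0$ and $\hat\Lambda_1$ be the respective average sales. Let $\hat\beta$ be $(\hat\Lambda_0-\hat\Lambda_1)/(\overline p-\underline p)$ projected onto $[\underline\lambda\overline M,\overline\lambda\,\overline M]$. Put
$$u_k=\Pi\big(\overline p/2+\min\{s,\hat\Lambda_1/(2\hat\beta)\}\big).$$
Slots that the pilot pushes past the horizon are discarded.

The first algorithm spends half the horizon finding $p^\circ$. It then fixes a sales target and steers towards it.

**ALGORITHM T (tracking).**

*Step 1. Initialization.* Put $m=\lceil n/2\rceil$, $a=3/\min\{1,\underline\lambda\,\underline M\}$ and $z_1=\underline p$.

*Step 2. Search.* For $k<m$, post $p_k=\max\{u_k,z_k\}$ and put
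$$z_{k+1}=\Pi_{[\underline p-x,\overline p]}\big(z_k+a(Y_k-x+p_k-z_k)/k\big).$$

*Step 3. Target.* Put $p_m=\max\{u_m,z_m\}$ and
$$Q=n(x-p_m+z_m),\qquad v'=\frac{Q-\sum_{k<m}Y_k}{n-m+1},\qquad v=\Pi_{[-1,\overline\lambda+1]}(v').$$

*Step 4. Steering.* For $k\ge m$, post $p_k$ and put $H_k=p_k-p_m+a(Y_k-v)$. If $k<n$, put $p_{k+1}=\Pi(p_k+H_k/(n-k))$.

The second algorithm is for wide or unknown bands, and uses only sales. Put $\Delta_j:=2^jn^{-1/2}$. The input is a set $\mathcal J$ of integers $j\ge0$ with $\Delta_j\le1$, called *levels*, and guesses $e_j$ of $\varepsilon$ such that
$$\Delta_j^{1/2}\le e_j\le n^{1/2}\Delta_j^{3/2}.\tag{4}$$

**ALGORITHM I (index).**

*Step 1. Initialization.* For each level $j$, put $\sigma_j=\Delta_j/e_j$ and cut $[\underline p,\overline p]$ into $\lceil(\overline p-\underline p)/\sigma_j\rceil$ equal intervals. Each endpoint is an *arm* of level $j$. Arms keep separate statistics even if their prices coincide. Put $\nu_1=0$.

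*Step 2. Indices.* An arm of level $j$ that has been played $t$ times, with average demand $\overline Y(t)$, has index $U(0)=\overline\lambda$ or
$$U(t)=\Pi_{[0,\overline\lambda]}\big(\overline Y(t)+\Delta_j(t\Delta_j^2)^{-3/5}-\Delta_j\big),\qquad t\ge1.$$

*Step 3. Pricing.* In slot $k$, among arms with price $p\ge\nu_k$, play one that maximizes $p-\nu_k$ times its index. Then put $\nu_{k+1}=\Pi_{[0,\overline p]}(\nu_k+(Y_k-x)/\sqrt n)$.

## 4 Results on Estimation

**Proposition 1** *(Anchor Estimates.) Let $\varepsilon\le\varepsilon_1$. For each of Methods E1 to E4 there is an anchor $u$ such that, under Algorithm T,*
$$\mathbb E(u_k-u)^2\le C(\delta^2+1/k)\quad\text{for all }k.\tag{5}$$
*Here $\delta^2$ equals $\varepsilon^2$, $\varepsilon^2+\gamma^2$, $\varepsilon^2+s^2$ and $\varepsilon^2+(s/n)^{1/2}$, respectively.*

*Proof of Proposition 1.* For E1 and E2 take $u=u^*$. By (3), $p_j+\Lambda(p_j)/\beta=2u^*+O(\varepsilon)$ at every price. Hence
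$$|u_k-u^*|\le C\Big(\varepsilon+|\hat\lambda_k-\lambda|+\Big|\frac1{k-1}\sum_{j<k}(Y_j-\Lambda(p_j))\Big|\Big).$$
The martingale average has second moment $O(1/k)$. The second moment of $\hat\lambda_k-\lambda$ is $O(1/k)$ for E1 and $O(\gamma^2)$ for E2.

For E3 and E4 take $u=\min\{u^*,\overline p/2+s\}$. If $u<u^*$, then $u^*>x/(\underline\lambda M)$, so $\Lambda(u^*)\ge\beta u^*>x$ and $u^*<p^c$. Thus $u$ is an anchor. Since $2u^*=\chi(\overline p)+O(\varepsilon)$,
$$u=\overline p/2+\min\{s,y^2\}+O(\varepsilon),\qquad y:=\big(\Lambda(\overline p)/(2\beta)\big)^{1/2}.$$
This settles E3.

For E4, we have $\mathbb E(\hat\beta-\beta)^2\le C(\varepsilon^2+1/r)$ and
$$\mathbb E\big(\hat\Lambda_1^{1/2}-\Lambda(\overline p)^{1/2}\big)^2\le\operatorname{Var}(\hat\Lambda_1)/\Lambda(\overline p)=1/r,$$
where the left side is zero if $\Lambda(\overline p)=0$. So $(\hat\Lambda_1/(2\hat\beta))^{1/2}$ estimates $y$ with mean square error $O(\varepsilon^2+1/r)$. The map $y\mapsto\min\{s,y^2\}$ is $2\sqrt s$-Lipschitz, and $s/r\le(s/n)^{1/2}$. □

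**Proposition 2** *(Index Errors.) Consider an arm of level $j$ and price $p$, with an infinite sequence of independent Poisson$(\Lambda(p))$ observations. Write $\Delta=\Delta_j$. For every $g\ge0$,*
$$\mathbb E\sup_{t\ge0}(\Lambda(p)-U(t))^+\le C\Delta,\tag{6}$$
$$\mathbb E\sum_{t\ge0}(U(t)-\Lambda(p)-g)^+\le C\Delta^{-1/3}(g+\Delta)^{-2/3}.\tag{7}$$

*Proof of Proposition 2.* Put $\xi_t=|\overline Y(t)-\Lambda(p)|$ and $b_t=\Delta(t\Delta^2)^{-3/5}$.

*Proof of (6).* For $t\ge1$ we have $\Lambda(p)-U(t)\le\Delta+(\xi_t-b_t)^+$. Let $W_i$ be the maximum of $\xi_t$ over the block $2^i\le t<2^{i+1}$, and put $\tau=2^i\Delta^2$. Doob's inequality and the Poisson moments give $\mathbb EW_i^8\le C2^{-4i}=C\Delta^8\tau^{-4}$. On this block $b_t\ge b:=\Delta(2\tau)^{-3/5}$. The block therefore contributes at most
$$\min\{\mathbb EW_i,\ b^{-7}\mathbb EW_i^8\}\le C\Delta\min\{\tau^{-1/2},\tau^{1/5}\}.$$
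The sum over $i$ is $O(\Delta)$.

*Proof of (7).* Put $y=g+\Delta$. For $t\ge1$ the summand is at most $(\xi_t-y/2)^++(b_t-y/2)^+$. The second and fourth moments give
$$\sum_t\mathbb E(\xi_t-y/2)^+\le C\sum_t\min\{t^{-1/2},t^{-2}y^{-3}\}\le C/y\le C\Delta^{-1/3}y^{-2/3}.$$
Next, $b_t>y/2$ only if $t\Delta^2<(2\Delta/y)^{5/3}$. The integral of $b_t$ over that range is $C\Delta^{-1/3}y^{-2/3}$. Finally, the term $t=0$ is at most $\overline\lambda$, and it vanishes unless $y\le\overline\lambda+1$. □

## 5 Results on Pricing

### 5.1 Minimax Regret for a Known Band

**Theorem 1** *Under Assumption 1, for all $n\ge2$,*
$$\mathcal R_n^{AS}(\varepsilon)\asymp\frac{\log n}{n}+\min\Big\{\varepsilon^2,\Big(\frac{\varepsilon^2}{n}\Big)^{1/3}\Big\},$$
$$\mathcal R_n^{S}(\varepsilon)\asymp\mathcal R_n^{AS}(\varepsilon)+\min\Big\{\gamma^2,\ s^2,\ \Big(\frac sn\Big)^{1/2}\Big\}.$$

We first bound the loss of each algorithm, and then prove the theorem.

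**Proposition 3** *(Loss of Algorithm T.) If $\varepsilon\le\varepsilon_1$ and (5) holds for an anchor $u$, then $\overline L\le C(\varepsilon^2+\delta^2+\log n/n)$.*

*Proof of Proposition 3.*

*Step 1: the search.* Put $h(z;u)=\Lambda(\max\{u,z\})-x+\max\{u,z\}-z$. This function is $C$-Lipschitz in $u$, and $ah$ decreases in $z$ at rate at least 3. It vanishes at
$$z^\circ:=p^\circ+\Lambda(p^\circ)-x\in[\underline p-x,\overline p],$$
and $\max\{u,z^\circ\}=p^\circ$. Indeed, $z^\circ=p^c$ if $u<p^c$, and $z^\circ\le u=p^\circ$ otherwise. Lemma 2, with $t_k=k$ and $\eta_k=C|u_k-u|$, gives
$$\mathbb E(z_k-z^\circ)^2+\mathbb E(p_k-p^\circ)^2\le C(\delta^2+1/k),\qquad k\le m.\tag{8}$$

*Step 2: the target.* We have $Q/n-\Lambda(p^\circ)=(z_m-z^\circ)-(p_m-p^\circ)$. By (8), the martingale variance bound and Minkowski's inequality, $\sum_{k<m}(Y_k-\Lambda(p^\circ))$ has $L^2$ norm at most $C(n\delta+\sqrt n)$. Hence
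$$\mathbb E(v'-\Lambda(p^\circ))^2\le C(\delta^2+1/n),\tag{9}$$
and the same holds for $v$. Also $|v-v'|\le(v'-\Lambda(p^\circ))^2$, because the projection acts only if $|v'-\Lambda(p^\circ)|\ge1$.

The planned leftover is $nx-Q=n(u_m-z_m)^+$. If $\mu>0$, Lemma 1(c) gives $z^\circ-u=p^c-u\ge\mu/2$. With $D=|u_m-u|+|z_m-z^\circ|$, it follows that
$$\mu\,\mathbb E(nx-Q)\le n\,\mathbb E[\mu(D-\mu/2)^+]\le n\,\mathbb ED^2\le C(n\delta^2+1).\tag{10}$$

*Step 3: steering.* The conditional mean of $H_k$ is
$$p_k-p^\circ+a(\Lambda(p_k)-\Lambda(p^\circ))+\eta,\qquad\eta:=p^\circ-p_m+a(\Lambda(p^\circ)-v).$$
By (8) and (9), $\mathbb E\eta^2\le C(\delta^2+1/n)$. Lemma 2, now with $t_k=n-k$, gives
$$\mathbb E(p_k-p^\circ)^2\le C\big(\delta^2+1/(n-k)\big),\qquad m\le k<n.\tag{11}$$

Write the price update as
$$(n-k)(p_{k+1}-p_m)=(n-k+1)(p_k-p_m)+a(Y_k-v)+\zeta_k.$$
Here $|\zeta_k|\le|H_k|$, and $\zeta_k=0$ unless the projection acts. Summing over $m\le k<n$ gives
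$$a\sum_{k=m}^n(Y_k-v)=H_n-\sum_{k=m}^{n-1}\zeta_k.$$
By Lemma 1(c), $p^\circ$ is at distance at least $c$ from both endpoints. So the projection acts only if $|p_k-p^\circ|\ge c/2$ or $|H_k|\ge c(n-k)/2$. The conditional second moment of $H_k$ is bounded, and therefore (11) yields $\mathbb E|\zeta_k|\le C(\delta^2+1/(n-k))$. Since $S-Q=\sum_{k\ge m}(Y_k-v')$, we obtain
$$\mathbb E|S-Q|\le C(n\delta^2+\log n).\tag{12}$$

*Step 4.* Because $Q\le nx$, the last two terms of (2) total at most $\mu(nx-Q)+\overline p|S-Q|$. These are bounded by (10) and (12). By Lemma 1(b) and (c), $G(p)\le C(\varepsilon^2+(p-p^\circ)^2)$. So (8) and (11) bound the first term of (2). □

**Proposition 4** *(Loss of Algorithm I.) If $l\in\mathcal J$ and $\varepsilon\le e_l$, then on $\mathcal D_\varepsilon$,*
$$\overline L\le C\Big(\Delta_l+\frac1n\sum_{j\in\mathcal J,\ j>l}e_j\Delta_j^{-3/2}\Big).$$

*Proof of Proposition 4.*

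*Step 1: the shadow price.* Expanding $(\nu_{k+1}-\nu)^2$ and summing, as in Zinkevich (2003), gives for every $\nu\in[0,\overline p]$
$$\sum_k(\nu-\nu_k)(Y_k-x)\le\frac{\overline p^2\sqrt n}{2}+\frac1{2\sqrt n}\sum_k(Y_k-x)^2.$$
This holds pathwise, so we may take $\nu=\overline p$ if $S>nx$ and $\nu=0$ otherwise. Then
$$n\overline L\le\mathbb E\sum_k\big[V-\nu_kx-(p_k-\nu_k)\Lambda(p_k)\big]+C\sqrt n.\tag{13}$$

*Step 2: comparison with level $l$.* Take an optimal $w$ with at most two atoms. Replace each interior atom by a mixture of its two neighbouring arms of level $l$ with the same mean demand. Consumption is unchanged. By Lemma 1(b), revenue falls by at most $C(\varepsilon\sigma_l+\sigma_l^2)\le C\Delta_l$. The new measure $w'$ thus satisfies
$$V-\nu_kx\le\int f_{\nu_k}\,dw'+C\Delta_l.$$

Let $Z$ be the largest value of $\sup_t(\Lambda(p)-U(t))^+$ among the at most four arms used by $w'$. By (6), $\mathbb EZ\le C\Delta_l$. Let $U_k$ be the index of the arm played in slot $k$. The pricing rule gives
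$$\int f_{\nu_k}\,dw'\le(p_k-\nu_k)U_k+\overline pZ.$$
Prices below $\nu_k$ and the price $p_\infty$ cause no difficulty here, because the right side is non-negative. Since $\sqrt n\le n\Delta_l$, (13) becomes
$$n\overline L\le\overline p\,\mathbb E\sum_k(U_k-\Lambda(p_k))^++Cn\Delta_l.$$

*Step 3: self-bounding.* By (2), $n\overline L\ge\mathbb E\sum_kG(p_k)$. Subtract half of this inequality from the last display. With $g(p)=\Delta_l+G(p)/(2\overline p)$, we get
$$\tfrac12n\overline L\le\overline p\,\mathbb E\sum_k\big(U_k-\Lambda(p_k)-g(p_k)\big)^++Cn\Delta_l.$$
Each pair of an arm and a play count occurs at most once in this sum. By (7), an arm of level $j$ and price $p$ contributes at most
$$C\Delta_j^{-1/3}(y_j+G(p))^{-2/3},\qquad y_j:=\max\{\Delta_j,\Delta_l\}.$$

*Step 4: counting arms.* Let $p^*$ maximize $f_\mu$ on $[\underline p,\overline p]$. By Lemma 1(a), $G(p)\ge c(p-p^*)^2$ once $|p-p^*|$ exceeds $r_j:=Ce_l+\sqrt{y_j}$. The arms of level $j$ have spacing of order $\sigma_j\le r_j$. So $O(r_j/\sigma_j)$ of them lie within $r_j$ of $p^*$. Over the others,
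$$\sum|p-p^*|^{-4/3}\le C\sigma_j^{-1}r_j^{-1/3}\le C\sigma_j^{-1}r_jy_j^{-2/3}.$$
Level $j$ therefore contributes at most
$$B_j:=Ce_j\Delta_j^{-4/3}\big(e_l+\sqrt{y_j}\big)y_j^{-2/3}.$$
By (4),
$$B_j\le Cn\Delta_l(\Delta_j/\Delta_l)^{1/6}\quad(j\le l),\qquad B_j\le Cn\Delta_l(\Delta_l/\Delta_j)^{1/2}+Ce_j\Delta_j^{-3/2}\quad(j>l).$$
Summing the two geometric series proves the claim. □

The lower bounds use a standard consequence of the likelihood formula for point processes (Brémaud 1981, Chapter VI). Under a fixed policy, the Kullback–Leibler divergence between the laws of the sales up to time $t$ in two models satisfies
$$\mathrm{KL}_t\le n\,\mathbb E\int_0^t\frac{(\Lambda(p_r)-\Lambda'(p_r))^2}{\Lambda'(p_r)}\,dr.\tag{14}$$
The expectation is under the first model, and time at $p_\infty$ contributes zero. If arrivals are observed, one adds the corresponding term for non-purchases. When the two models share $\lambda$ and their purchase probabilities lie in $[\rho/4,1-\rho/4]$, this gives
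$$\mathrm{KL}_t\le Cn\,\mathbb E\int_0^t(\Lambda(p_r)-\Lambda'(p_r))^2\,dr.\tag{15}$$

By Pinsker's inequality, the two means of a $[0,1]$-valued statistic differ by at most $(\mathrm{KL}_t/2)^{1/2}$. If $\mathrm{KL}_t\le1/2$, the two laws share mass at least $1/2$. Every statistic $X$ then satisfies
$$\mathbb E(X-y)^2+\mathbb E'(X-y')^2\ge(y-y')^2/4\qquad\text{for all real }y,y'.\tag{16}$$

*Proof of Theorem 1.*

*Step 1: upper bounds.* Regret is at most 1, so we may assume that $n$ is large.

Suppose that $\varepsilon\ge n^{-1/4}$. Run Algorithm I with one level, the least $l$ such that $\Delta_l\ge(\varepsilon^2/n)^{1/3}$, and with $e_l=n^{1/2}\Delta_l^{3/2}$. Proposition 4 gives loss $O((\varepsilon^2/n)^{1/3})$ from sales alone.

Suppose that $\varepsilon<n^{-1/4}$, so that $\varepsilon^2\le(\varepsilon^2/n)^{1/3}$. Run Algorithm T with Method E1 if arrivals are observed, and with the best of E2, E3 and E4 otherwise. The pilot of E4 uses $O(r)$ units of stock in expectation and displaces $2r$ slots. It therefore adds $O(r/n)=O((s/n)^{1/2}+1/n)$ to the loss. Propositions 1 and 3 now give both upper bounds.

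*Step 2: the term $\log n/n$.* Take $\lambda=\overline\lambda$ and
$$q_\alpha(p)=\alpha-M\big(p-(\underline p+\overline p)/2\big),\qquad|\alpha-1/2|\le\rho/4.\tag{17}$$
These models lie in $\mathcal D_0$ and take values in $[\rho/4,1-\rho/4]$. The price $p^\circ(\alpha)$ increases at rate at least $1/(2M)$.

Put $h_t=c(1+nt)^{-1/2}$ with $c$ small. By (15), the models $\alpha$ and $\alpha+h_t$ have $\mathrm{KL}_t\le1/2$. By Lemma 1(d) and (16), their expected gaps at time $t$ sum to at least a constant times $h_t^2$. Integrate over $\alpha\in[1/2-\rho/4,1/2]$ and then over $t$. By (1), the average loss over (17) is at least
$$c\int_0^1\frac{dt}{1+nt}\ge c\,\frac{\log n}{n}.$$

*Step 3: the term in $\varepsilon$.* Let $\varepsilon>0$. We use the models $\Lambda_\phi$ of Lemma 3. For a small constant $\kappa$, put
$$b=\kappa\varepsilon,\qquad N=3+\lceil(n\varepsilon^4)^{1/3}\rceil,\qquad h=\kappa\varepsilon b/N.$$
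Let $\phi_0(d)=\beta d^2$ for $d\le b$, and $\phi_0(d)=\beta b(2b-d)^+$ for $d>b$. Then $\phi_0(d)-\beta d^2$ is zero on $[0,b]$ and negative beyond.

Cut $[0,b]$ into $N$ equal cells. Obtain $\phi_i$ by adding to $\phi_0$ a symmetric tent of height $h$ on cell $i$. All these functions are $2(\beta+1)\kappa\varepsilon$-Lipschitz, so Lemma 3 applies.

Let $T_i$ be the time during which $|p_t-p_0|$ is inside cell $i$. Under model $i$, the gap is at least $h$ at all other times. By (15) and Pinsker's inequality,
$$\mathbb E_iT_i\le\mathbb E_0T_i+(Cnh^2\,\mathbb E_0T_i)^{1/2}.\tag{18}$$
Since $\sum_iT_i\le1$, the average of the right side is at most $1/N+(C\kappa^4n\varepsilon^4/N^3)^{1/2}\le1/2$. So some model has loss at least $h/2\asymp\min\{\varepsilon^2,(\varepsilon^2/n)^{1/3}\}$.

*Step 4: the sales-only term.* Assume $\gamma,s>0$. Put $s'=\min\{s,\rho/M\}\asymp s$ and $h=\kappa\min\{\gamma,s,(s/n)^{1/4}\}$, with $\kappa$ small. Define $q_j(p)=M(2y_j-p)$ for $j=0,1$, where
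$$y_0=\frac{\overline p+s'}2,\qquad y_1=y_0-h,\qquad\lambda_0=\underline\lambda,\qquad\lambda_1=\frac{\underline\lambda\,y_0}{y_0-2h}.$$
Both models lie in $\mathcal D_0$, and $\Lambda_1\ge cs$ on $[\underline p,\overline p]$. We have $\Lambda_0(y_0)\le x-\underline\lambda Ms/2$ and $\Lambda_1(y_1)\le\Lambda_0(y_0)+Ch\le x$. So $p^\circ=y_j$ in model $j$.

The two demand lines cross at $y_0$, and $|\Lambda_1(p)-\Lambda_0(p)|\le Ch|p-y_0|$. Let $L_0,L_1$ be the losses of a sales-only policy. By (14), (1) and Lemma 1(d),
$$\mathrm{KL}_1\le Cnh^2L_0/s.$$
If $\mathrm{KL}_1>1/2$, then $L_0\ge cs/(nh^2)\ge ch^2$. Otherwise (16) gives $L_0+L_1\ge ch^2$. Together with $\mathcal R_n^S\ge\mathcal R_n^{AS}$, this completes the proof. □

*Remark 1.* The theorem gives the value of arrival counts up to a constant:
$$\frac{\mathcal R_n^S(\varepsilon)}{\mathcal R_n^{AS}(\varepsilon)}\asymp1+\frac{\min\{\gamma^2,s^2,(s/n)^{1/2}\}}{\varepsilon^2+\log n/n}.$$
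They change the order only when the band is narrow, the arrival rate is uncertain and the stock may be in surplus.

*Remark 2.* The analysis in Avramidis (2020) takes a single price to solve the relaxation. This is valid if $x\ge\overline\lambda$, a case our theorems cover, but it can fail elsewhere in the class. In Lemma 3, take $\mu>0$ and any $\phi$ with $F^*>0$. The example after Assumption 1 has $\mu>0$ when $x=0.3$. Since $G(p_\infty)>0$, an optimal single price must have demand exactly $x$ and so must equal $p_0$. Yet $G(p_0)>0$. A policy that commits to one price after a vanishing learning phase then has regret bounded away from zero. Our upper bounds do not require a single price to be optimal.

### 5.2 The Cost of an Unknown Band

Now the seller knows the centre $M$ of the band, but knows only that $\varepsilon\ge\varepsilon_0$. In either observation model, with $\mathcal R_n$ its minimax regret, define
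$$\mathcal A_n(\varepsilon_0):=\inf_\pi\ \sup_{\varepsilon_0\le\varepsilon\le1-\rho}\frac{R_n(\pi,\varepsilon)}{\mathcal R_n(\varepsilon)}.$$

**Theorem 2** *Under Assumption 1, in either observation model and for $n^{-1/4}\le\varepsilon_0\le1-\rho$,*
$$\mathcal A_n(\varepsilon_0)\asymp1+\Big(\frac{\log n}{(n\varepsilon_0^4)^{1/6}}\Big)^{2/5}.$$
*In particular, $\mathcal A_n(n^{-1/4})\asymp(\log n)^{2/5}$.*

Each possible width forces the seller to search at its own distance from the optimal price. These searches occupy disjoint price ranges, so their costs add. The next result makes this precise.

**Proposition 5** *(Cost of Guarding against All Widths.) Let $n$ be sufficiently large and $1\le\theta\le n^{1/5}$. Suppose that a policy, which may observe arrivals, satisfies $R_n(\pi,\varepsilon)\le\theta(\varepsilon^2/n)^{1/3}$ for all $\varepsilon\in[n^{-1/20},1/2]$. Then*
$$R_n(\pi,0)\ge c\,\theta^{-3/2}n^{-1/2}\log n.$$

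*Proof of Proposition 5.* Let model 0 be the linear model of Lemma 3. For a small constant $\kappa\le1$, put
$$\varepsilon_d:=\kappa\,n^{1/2}d^3\theta^{-3/2}.$$
Consider the powers of two $d$ for which $\varepsilon_d\in[n^{-1/20},1/2]$. There are at least $c\log n$ of them. Each satisfies $d\ge n^{-11/60}\ge n^{-1/4}$ and $(d/\varepsilon_d)^3\le\kappa^{-1}n^{-1/10}$.

With $c_0$ as in Lemma 3, cut $[d,2d]$ into
$$N_d=\lfloor c_0\varepsilon_d/(16\beta d)\rfloor\ge c\,\varepsilon_d/d$$
equal cells. Let $\phi_i$ be the symmetric tent of height $8\beta d^2$ on cell $i$. It is $c_0\varepsilon_d$-Lipschitz, so it defines a model in $\mathcal D_{\varepsilon_d}$. In that model the gap is at least $4\beta d^2$ unless $|p-p_0|$ is inside cell $i$.

By hypothesis, the loss in that model is at most $C\kappa^{2/3}d^2\le\beta d^2$. The time $T_i$ spent inside the cell therefore satisfies $\mathbb E_iT_i\ge3/4$. Inequality (18) holds with $h=8\beta d^2$. Since $nd^4\ge1$, it gives $\mathbb E_0T_i\ge c/(nd^4)$.

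In model 0, the gap on these cells is at least $\beta d^2$. So scale $d$ contributes to (1) at least
$$N_d\cdot\beta d^2\cdot\frac c{nd^4}\ge\frac{c\,\varepsilon_d}{nd^3}=c\kappa\,\theta^{-3/2}n^{-1/2}.$$
The intervals $(d,2d)$ are disjoint, and we sum over them. □

*Proof of Theorem 2.* We may assume that $n$ is large. Put $K=\log n/(n\varepsilon_0^4)^{1/6}$. By Theorem 1, $\mathcal R_n(\varepsilon)\asymp(\varepsilon^2/n)^{1/3}$ for $\varepsilon\ge\varepsilon_0$. Note that $n^{-1/2}\log n=K(\varepsilon_0^2/n)^{1/3}$.

*Upper bound.* Put $\theta=\max\{1,K^{2/5}\}$. Run Algorithm I with all levels and
$$e_j=\max\{\Delta_j^{1/2},\ n^{1/2}(\Delta_j/\theta)^{3/2}\}.$$
These guesses satisfy (4). Given $\varepsilon\ge\varepsilon_0$, let $l$ be the least level with $\Delta_l\ge\theta(\varepsilon^2/n)^{1/3}$. Then $e_l\ge\varepsilon$. There are $O(\log n)$ levels, and $e_j\Delta_j^{-3/2}\le\Delta_j^{-1}+n^{1/2}\theta^{-3/2}$. Proposition 4 gives
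$$R_n(\pi,\varepsilon)\le C\big[\theta(\varepsilon^2/n)^{1/3}+\theta^{-3/2}n^{-1/2}\log n\big]\le C\theta(\varepsilon^2/n)^{1/3}.$$

*Lower bound.* Clearly $\mathcal A_n\ge1$, which suffices if $\varepsilon_0>n^{-1/20}$. Otherwise, suppose that $R_n(\pi,\varepsilon)\le\theta(\varepsilon^2/n)^{1/3}$ for all $\varepsilon\ge\varepsilon_0$, with $\theta\ge1$. If $\theta>n^{1/5}$, then $\theta\ge cK^{2/5}$. If not, Proposition 5 and $\mathcal D_0\subseteq\mathcal D_{\varepsilon_0}$ give $\theta\ge c\theta^{-3/2}K$, with the same conclusion. □

*Remark 3.* For a sales-only seller with $\gamma$ and $s$ bounded away from zero, $\mathcal R_n^S(\varepsilon)$ has order $n^{-1/2}$ for all $\varepsilon\le n^{-1/4}$. The classes are nested, so $\mathcal A_n(0)$ also has order $(\log n)^{2/5}$. With arrivals observed, the benchmark at $\varepsilon=0$ is $\log n/n$, and Proposition 5 gives $\mathcal A_n(0)\ge cn^{1/5}$. We do not prove a matching upper bound in that case.

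## 6 Conclusion

Under Assumption 1, the bound $(\log n/n)^{1/4}$ can be improved to $n^{-1/3}$ for a fixed band of positive width, and no further. As the band narrows, the minimax regret passes through $\varepsilon^{2/3}n^{-1/3}$ and $\varepsilon^2$ to $\log n/n$. Arrival counts affect the order only in the last two regimes. In the first regime, ignorance of the width costs a factor $(\log n)^{2/5}$.

Two questions remain. One is whether the factor $n^{1/5}$ in Remark 3 is attainable. The other is how Theorem 1 changes when an optimal price may approach an end of the price range.

## 7 Proofs

**Lemma 1** *(Shape of the Gap.) Consider a model in $\mathcal D_\varepsilon$ and a price $p\in[\underline p,\overline p]$.*

*(a) If $p^*$ maximizes $f_\mu$ on $[\underline p,\overline p]$, then $G(p)\ge\beta(p-p^*)^2-C\varepsilon|p-p^*|$.*

*(b) If $G(p^*)=0$ and $\underline p<p^*<\overline p$, then $G(p)\le\beta(p-p^*)^2+C\varepsilon|p-p^*|$.*

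*(c) There is $\varepsilon_1>0$, depending only on $\rho$, such that the following hold for $\varepsilon\le\varepsilon_1$. The price $p^c$ exists. Both $u^*$ and $p^\circ$ lie in $[\underline p+c,\overline p-c]$. The gap vanishes at an interior point within $C\varepsilon$ of $p^\circ$. Finally, $\mu\le2(p^c-u^*)^+$.*

*(d) If $\varepsilon=0$, then $G(p)=\beta(p-p^\circ)^2$ and $G(p_\infty)\ge c$. Hence $G(p_t)\ge c(\tilde p_t-p^\circ)^2$, where $\tilde p_t$ is $p_t$ with $p_\infty$ replaced by $\overline p$.*

*Proof of Lemma 1.* By (3),
$$f_\mu(p)=P(p)+\beta(p-\mu)(\chi(p)-2u^*),\qquad P(p):=\beta(p-\mu)(2u^*-p).$$
The second term is $C\varepsilon$-Lipschitz, and $P''=-2\beta$. At a maximizer $p^*$, the derivative of $P$ in any feasible direction is at most $C\varepsilon$. At an interior maximizer this means $|P'(p^*)|\le C\varepsilon$. Expanding $P$ around $p^*$ proves (a) and (b).

*Proof of (c).* By (3), $(1-2\varepsilon)\overline p\le2u^*\le\underline p+1/M$. For small $\varepsilon$, Assumption 1(b) therefore keeps $u^*$ away from the endpoints. Assumption 1(c) gives $\Lambda(\overline p)\le x-\rho/2$, so $p^c$ exists and $p^c\le\overline p-c$. Let $w$ be optimal with at most two atoms.

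Suppose that $\mu>0$. Then $w$ has atoms $p_1,p_2$, possibly equal, with $\Lambda(p_1)\ge x\ge\Lambda(p_2)$. Thus $p_1\le p^c$ and $\Lambda(p^c)=x$. Also $p_1\ge\mu$, because $f_\mu(p_1)\ge0$. For small $t>0$,
$$f_\mu(p_1)\ge f_\mu(p_1+t)\ge(p_1+t-\mu)(\Lambda(p_1)-\beta t).$$
Letting $t\to0$ gives $x\le\Lambda(p_1)\le\beta(p_1-\mu)$. Therefore
$$\mu\le p^c-x/\beta=2p^c-\chi(p^c)\le2(p^c-u^*),$$
and $p^\circ=p^c$. Moreover $f_\mu(p_1)>0$, so $p_2\ne p_\infty$ and $p_1\le p^c\le p_2$. Part (a) gives $p_2-p_1\le C\varepsilon$.

Suppose that $\mu=0$. Then $P$ peaks at $u^*$, so every maximizer of $f_0$ is within $C\varepsilon$ of $u^*$. Some atom of $w$ has demand at most $x$, and this atom is not $p_\infty$. Hence $p^c\le u^*+C\varepsilon$.

In both cases $G$ has a zero within $C\varepsilon$ of $p^\circ$. This zero is interior if $\varepsilon_1$ is small.

*Proof of (d).* The formula for $G(p)$ follows from (a), (b) and (c). Stationarity at $p^\circ$ gives $p^\circ-\mu=\Lambda(p^\circ)/\beta$. So $G(p_\infty)=\Lambda(p^\circ)^2/\beta$, and $\Lambda(p^\circ)=\min\{x,\beta u^*\}\ge c$. □

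**Lemma 2** *(Stochastic Approximation.) Let $z_{k+1}=\Pi_I(z_k+H_k/t_k)$, where the interval $I$ has length at most $C$ and contains $z^\circ$. Let $t_k\ge1$, $t_{k+1}\le t_k+1$ and $\mathbb EH_k^2\le C$. Suppose that*
$$(z_k-z^\circ)\,\mathbb E[H_k\mid\text{past}]\le-2(z_k-z^\circ)^2+|\eta_k|\,|z_k-z^\circ|,\qquad\mathbb E\eta_k^2\le C(\delta^2+1/t_k).$$
*If $\mathbb E(z_k-z^\circ)^2\le C(\delta^2+1/t_k)$ at the first index, then this holds at every index with a larger constant.*

*Proof of Lemma 2.* Put $b_k=\mathbb E(z_k-z^\circ)^2$. Projection does not increase the distance to $z^\circ$. Expanding the square gives, for a constant $C_1$,
$$b_{k+1}\le(1-3/t_k)b_k+C_1(\delta^2/t_k+1/t_k^2).$$
Take $C_2\ge\max\{C_1,4|I|^2\}$ large enough for the first index, and assume $b_k\le C_2(\delta^2+1/t_k)$. If $t_k<3$, then $b_{k+1}\le|I|^2\le C_2/t_{k+1}$. Otherwise
$$b_{k+1}\le C_2(\delta^2+1/t_k-2/t_k^2)\le C_2\big(\delta^2+1/(t_k+1)\big)\le C_2(\delta^2+1/t_{k+1}).\qquad\square$$

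**Lemma 3** *(Perturbations that Preserve the Shadow Price.) Let $\Lambda_0$ be the demand in model (17) with $\alpha=1/2$. Let $p_0=p^\circ$, $\mu$ and $\beta=\overline\lambda M$ refer to this model. There is $c_0>0$, depending only on $\rho$, with the following property. Let $\phi:[0,\infty)\to[0,\infty)$ be $c_0\varepsilon$-Lipschitz and vanish at $0$ and on $[c_0,\infty)$. Define*
$$\Lambda_\phi(p):=\Lambda_0(p)+\frac{\phi(|p-p_0|)}{p-\mu}\quad\text{if }|p-p_0|\le c_0,$$
*and $\Lambda_\phi(p):=\Lambda_0(p)$ otherwise. Then $(\overline\lambda,\Lambda_\phi/\overline\lambda)\in\mathcal D_\varepsilon$, its purchase probabilities lie in $[\rho/4,1-\rho/4]$, and $\mu$ is an optimal multiplier for it. With $F(d):=\phi(d)-\beta d^2$ and $F^*:=\max F$, its gap is*
$$G(p)=F^*-F(|p-p_0|),\qquad G(p_\infty)>F^*.$$

*Proof of Lemma 3.* By Lemma 1, $p_0$ is at distance at least $c$ from both endpoints, and $p_0-\mu=\Lambda_0(p_0)/\beta\ge c$. For small $c_0$, the perturbation is therefore supported inside the price range, is at most $Cc_0^2$, and is $Cc_0\varepsilon$-Lipschitz. This gives the first two claims.

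Next,
$$(p-\mu)\Lambda_\phi(p)=(p_0-\mu)\Lambda_0(p_0)+F(|p-p_0|).$$
The maximum is attained at two prices $p_0\pm d$ with $0\le d\le c_0$. Since $\Lambda_\phi$ is decreasing and $\Lambda_\phi(p_0)=\Lambda_0(p_0)$, some mixture of these prices has mean demand $\Lambda_0(p_0)$.

In the linear model the optimal measure is the point mass at $p_0$. So $\Lambda_0(p_0)\le x$ and $\mu(x-\Lambda_0(p_0))=0$. The mixture is thus feasible, and its revenue equals the dual objective at $\mu$. Hence $\mu$ is optimal, and the formulas for $G$ follow. □

## References

Agrawal, S., N. R. Devanur. 2014. Bandits with concave rewards and convex knapsacks. *ACM Conference on Economics and Computation*.

Ao, R., J. Jiang, D. Simchi-Levi. 2026. The value of information in resource-constrained pricing. arXiv:2603.24974.

Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. *Conference on Learning Theory*.

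Auer, P., R. Ortner, C. Szepesvári. 2007. Improved rates for the stochastic continuum-armed bandit problem. *Conference on Learning Theory*.

Avramidis, A. N. 2020. A pricing problem with unknown arrival rate and price sensitivity. *Mathematical Methods of Operations Research* **92**.

Babaioff, M., S. Dughmi, R. Kleinberg, A. Slivkins. 2015. Dynamic pricing with limited supply. *ACM Transactions on Economics and Computation* **3**.

Badanidiyuru, A., R. Kleinberg, A. Slivkins. 2018. Bandits with knapsacks. *Journal of the ACM* **65**.

Besbes, O., A. Zeevi. 2009. Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Operations Research* **57** 1407–1420.

Brémaud, P. 1981. *Point Processes and Queues: Martingale Dynamics*. Springer.

Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Operations Research* **60** 965–980.

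Bubeck, S., G. Stoltz, J. Y. Yu. 2011. Lipschitz bandits without the Lipschitz constant. arXiv:1105.5041.

Hadiji, H. 2019. Polynomial cost of adaptation for X-armed bandits. *Advances in Neural Information Processing Systems*.

Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Operations Research* **62**.

Jia, L., L. Tong, Q. Zhao. 2014. An online learning approach to dynamic pricing for demand response. arXiv:1404.1325.

Keskin, N. B., A. Zeevi. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* **62** 1142–1167.

Kleinberg, R., T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *IEEE Symposium on Foundations of Computer Science*, 594–605.

Lattimore, T. 2015. The Pareto regret frontier for bandits. *Advances in Neural Information Processing Systems*.

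Lei, Y., S. Jasin, A. Sinha. 2014. Near-optimal bisection search for nonparametric pricing with inventory constraint. Working paper, University of Michigan.

Locatelli, A., A. Carpentier. 2018. Adaptivity to smoothness in X-armed bandits. *Conference on Learning Theory*.

Robbins, H., S. Monro. 1951. A stochastic approximation method. *Annals of Mathematical Statistics* **22** 400–407.

Wang, Z., S. Deng, Y. Ye. 2014. Close the gaps: a learning-while-doing algorithm for a class of single-product revenue management problems. *Operations Research* **62** 318–331.

Ye, Z., H. Jiang. 2023. Smoothness-adaptive dynamic pricing with nonparametric demand learning. arXiv:2310.07558.

Zimmert, J., Y. Seldin. 2021. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research* **22**.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*.
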